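\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks

\newcommand{\eps}{\varepsilon}
\newcommand{\infO}{\overline{\inf}\,\mathrm{O}}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\DeclareMathOperator{\dsc}{sc}
\DeclareMathOperator{\nsc}{nsc}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\lcm}{lcm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}

\begin{document}
\title{Deterministic and Nondeterministic Complexity of Infimal Observable Superlanguages for Every Mask}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a language over $\Sigma$ is marked by an incomplete DFA with $n\ge2$ states, the worst-case state complexity of its infimal prefix-closed and observable superlanguage wrt $\Sigma^*$ is known to lie between $\frac34 2^n-1$ and $2^n+1$. We close this gap, and we treat every fixed observation mask, for both DFA and NFA representations of the result. Suppose that the mask has at least two observable symbols. If it merges two observable events, the worst case is exactly $2^n-1$ states for DFAs, and $2^n-1$ or $2^n-2$ for NFAs, according to a simple condition on the mask. If it merges none but erases an event, the worst case is exactly $\frac34 2^n-1$ for both. For masks with one observable symbol and $s\ge2$ events, both complexities are asymptotic to $e^{-1/(s-1)}$ times Landau's function. The remaining masks cause no blow-up. We also consider the infimal prefix-closed, controllable and co-observable superlanguage for $k$ supervisors and a deterministic $m$-state plant. For $n\ge3$, its worst-case DFA and NFA sizes, over all masks and all sets of controllable events, are exactly $m2^{kn}$.
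\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{supervisor} with partial observation can achieve a nonempty prefix-closed specification exactly when the specification is controllable and observable~\cite{Cieslak,LinW}. For several supervisors, co-observability takes the place of observability~\cite{Cieslak,RW92}. If a specification $K$ fails these conditions, there is still a least achievable prefix-closed behavior that contains it. Rudie and Wonham~\cite{RW90} and Kumar and Shayman~\cite{KS} gave formulae for such infimal superlanguages. Their expensive ingredient is $\infO(K,\Sigma^*,P)$, the infimal prefix-closed superlanguage of $K$ that is observable wrt $\Sigma^*$ and a mask $P$.

Masopust~\cite{Mas} proved that if $K$ has a DFA with $n$ states, then $\infO(K,\Sigma^*,P)$ has a DFA with $2^n+1$ states. He also showed that $\frac34 2^n-1$ states may be necessary for a projection from three events to two. We know of no later improvement of these bounds. Concerning nondeterministic automata (NFAs), he proved that one operation in the formulae, the supremal prefix-closed sublanguage, can cause a superpolynomial blow-up. These results determine neither the exact worst case, nor its dependence on the mask, nor the size of an NFA for $\infO(K,\Sigma^*,P)$ itself.

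\paragraph*{Our contribution}
Fix a mask $P$ with $s$ events and $r$ observable symbols, and call it \emph{merging} if two observable events have the same image. Table~\ref{tab} gives the worst-case number of states for $\infO(K,\Sigma^*,P)$ for every such mask. The entries for $r\ge2$ are exact for all $n\ge2$. In particular, the overall worst case is $2^n-1$, three events suffice to attain it by DFAs, and the lower bound of~\cite{Mas} is the exact worst case for projections. For $r\ge2$, allowing an NFA as the output lowers the worst case by at most one state.

For $r=1<s$, we determine both complexities up to an additive term $(n-1)^2+1$. We deduce that they are asymptotic to $e^{-1/(s-1)}g(n)$, where Landau's function $g(n)$ is the largest order of a permutation of $n$ elements.

Finally, we allow a deterministic plant with $m$ states, uncontrollable events, and $k$ supervisors. For $n\ge3$, the worst case over all such instances is exactly $m2^{kn}$, for DFAs as well as NFAs. If all masks are projections, it is $m(\frac34 2^n)^k$.

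\begin{table}
\caption{Worst-case size of automata for $\infO(K,\Sigma^*,P)$, $n\ge2$}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Mask & DFA & NFA\\ \hline
$r\ge2$, merging, $s\ge r+2$ & $2^n-1$ & $2^n-1$\\
$r\ge2$, merging, $s=r+1$ & $2^n-1$ & $2^n-2$\\
$r\ge2$, not merging, $s>r$ & $\frac34 2^n-1$ & $\frac34 2^n-1$\\ \hline
$r=1<s$ & \multicolumn{2}{c}{$(e^{-1/(s-1)}+o(1))\,g(n)$}\\ \hline
$r=s$ & $n$ & $n$\\
$r=0$ & $1$ & $1$
\end{tabular}
\end{table}

\section{Preliminaries}
We use the conventions of~\cite{Mas}; for background, see~\cite{CL}. A DFA $\A=(Q,\Sigma,\delta,q_0,F)$ has a partial transition function. It generates the language $L(\A)$ of all strings $w$ for which $\delta(q_0,w)$ is defined, and it marks those that lead to $F$. An NFA may have several initial states and $\eps$-transitions. We write $\dsc(L)$ and $\nsc(L)$ for the least number of states of a DFA and of an NFA marking $L$, and $\overline L$ for the prefix closure of $L$.

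A \emph{mask} is a map $P\colon\Sigma\to\Delta\cup\{\eps\}$, extended to strings letter by letter. An event $a$ is \emph{observable} if $P(a)\ne\eps$. We put $s=|\Sigma|\ge1$ and $r=|P(\Sigma)\setminus\{\eps\}|$. The mask is \emph{merging} if $P(b)=P(c)\ne\eps$ for some $b\ne c$. It is a \emph{projection} if $P(a)\in\{a,\eps\}$ for all $a$. Non-merging masks are projections up to a renaming of symbols.

Consider a DFA $G$, the plant, and $k$ supervisors with masks $P_i$ and sets of controllable events $\Sigma_i$. Let $\Sigma_u=\Sigma\setminus\bigcup_i\Sigma_i$. A prefix-closed language $M\subseteq L(G)$ is \emph{controllable} if $M\Sigma_u\cap L(G)\subseteq M$. It is \emph{co-observable} if, whenever $w\in M$, $a\notin\Sigma_u$ and $wa\in L(G)\setminus M$, there is an $i$ such that $a\in\Sigma_i$ and $va\notin M$ for all $v$ with $P_i(v)=P_i(w)$. \emph{Observability} is the case $k=1$ and $\Sigma_1=\Sigma$.

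For a fixed mask $P$, let $\dsc_P(n)$ be the maximum of $\dsc(\infO(K,\Sigma^*,P))$ over all nonempty $K\subseteq\Sigma^*$ with $\dsc(K)\le n$. Let $\nsc_P(n)$ be the maximum of $\nsc(\infO(K,\Sigma^*,P))$ over the same languages $K$. Clearly, $\nsc_P(n)\le\dsc_P(n)$. Throughout, $n\ge2$.

\section{Known and Preliminary Results}
Related bounds are known for the projected language $P(K)$. Wong~\cite{Wong} obtained the tight bound $\frac34 2^n-1$. Jir\'askov\'a and Masopust~\cite{JM} refined it and gave the bound $e^{(1+o(1))\sqrt{n\ln n}}$ for projections to one letter, and Hoffmann~\cite{Hof} studied permutation automata. These blow-ups, like the classical ones~\cite{Moore,Chrobak}, come from determinization, since $P(K)$ always has an NFA with $n$ states.

We work with the standard state estimates. Let $K\neq\emptyset$ and $\dsc(K)\le n$. Fix a DFA $\A$ with exactly $n$ states and $L(\A)=\overline K$, adding isolated states if necessary. For $X\subseteq Q$, let $\cl(X)$ be the set of states reached from $X$ by strings of unobservable events. The set $X$ is \emph{closed} if $\cl(X)=X$. For a closed set $X$, put $X\cdot a=X$ if $a$ is unobservable, and
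\[
 X\cdot a=\cl\{\delta(q,b)\mid q\in X,\ b\in\Sigma,\ P(b)=P(a)\}
\]
otherwise. We extend this action to strings and put $X_0=\cl\{q_0\}$. By induction on $w$, the \emph{estimate} after $w$ satisfies
\begin{equation}\label{est}
 X_0\cdot w=\{\delta(q_0,v)\mid v\in\overline K,\ P(v)=P(w)\}.
\end{equation}
An event $a$ is \emph{enabled in} $X$ if $\delta(q,a)$ is defined for some $q\in X$.

The next lemma is the automaton form of the known descriptions of infimal superlanguages~\cite{RW90,RW92,KS}. We prove it for completeness.

\begin{lem}\label{char}
Let $\emptyset\ne K\subseteq L(G)$. The infimal prefix-closed, controllable and co-observable superlanguage of $K$ is the set $M$ of all $w\in L(G)$ with the following property: for every prefix $va$ of $w$ and every $i$ with $a\in\Sigma_i$, the event $a$ is enabled in the $P_i$-estimate after $v$.
\end{lem}
\begin{IEEEproof}
The set $M$ is prefix-closed and controllable, and it contains $\overline K$ by~\eqref{est}. Let $w\in M$ and $wa\in L(G)\setminus M$. Then, for some $i$ with $a\in\Sigma_i$, the event $a$ is not enabled in the $P_i$-estimate after $w$. This estimate depends only on $P_i(w)$, so $M$ is co-observable.

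Let $M'$ be any prefix-closed, controllable and co-observable superlanguage of $K$. Then $\eps\in M'$. Suppose that $wa$ is a shortest string of $M\setminus M'$. Then $w\in M'$, and $a\notin\Sigma_u$ by controllability. For every $i$ with $a\in\Sigma_i$, equation~\eqref{est} gives a string $v$ with $P_i(v)=P_i(w)$ and $va\in\overline K\subseteq M'$. This contradicts the co-observability of $M'$.
\end{IEEEproof}

For a closed set $X$, let $L_X$ be the set of strings $w$ such that $a$ is enabled in $X\cdot v$ for every prefix $va$ of $w$. Then $Y\subseteq X$ implies $L_Y\subseteq L_X$, and
\begin{equation}\label{cat}
 vw\in L_X\iff v\in L_X\text{ and }w\in L_{X\cdot v}.
\end{equation}
Lemma~\ref{char} gives $\infO(K,\Sigma^*,P)=L_{X_0}$. This language is marked by the following DFA $\E$. Its states are the nonempty closed sets, all of them marked, and $X_0$ is initial. It has an $a$-transition from $X$ to $X\cdot a$ whenever $a$ is enabled in $X$. A set is \emph{reachable} if it is reachable in $\E$.

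Our lower bounds for NFAs rest on fooling sets.

\begin{fact}[Birget~\cite{Birget}]\label{fool}
Let $(x_i,y_i)$, $1\le i\le t$, be pairs of strings with $x_iy_i\in L$. If there are no $i\ne j$ with both $x_iy_j$ and $x_jy_i$ in $L$, then $\nsc(L)\ge t$.
\end{fact}

A \emph{test} for a closed set $X$ is a string $y_X$ such that, for every closed set $Y$, we have $y_X\in L_Y$ if and only if $X\subseteq Y$.

\begin{lem}\label{test}
If $t$ distinct reachable sets have tests, then $\nsc(L_{X_0})\ge t$.
\end{lem}
\begin{IEEEproof}
Let $x_X$ lead to $X$ in $\E$. By~\eqref{cat}, $x_Yy_X\in L_{X_0}$ if and only if $X\subseteq Y$. Apply Fact~\ref{fool} to the pairs $(x_X,y_X)$.
\end{IEEEproof}

In all witness automata below, every state is marked, $K$ is the generated language, and transitions that are not listed are undefined.

\section{Deterministic State Complexity}
The upper bound is obtained by counting the states of $\E$. For non-merging masks, the count is the one used for projected languages~\cite{Wong,JM}.

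\begin{thm}[Upper bound]\label{dup}
Every mask satisfies $\dsc_P(n)\le2^n-1$. If $P$ is not merging, then $\dsc_P(n)\le\frac34 2^n-1$.
\end{thm}
\begin{IEEEproof}
The states of $\E$ are nonempty subsets of $Q$, which gives the first bound. Let $P$ be non-merging. If every unobservable transition is a self-loop, then every estimate has at most one element, and $n\le\frac34 2^n-1$. Otherwise, there is an unobservable transition from a state $p$ to a state $q\ne p$. None of the $2^{n-2}$ sets that contain $p$ but not $q$ is closed.
\end{IEEEproof}

The first bound is attained as soon as two events are merged and there is a second observable symbol.

\begin{thm}[Lower bound]\label{dlow}
If $P$ is merging and $r\ge2$, then $\dsc_P(n)\ge2^n-1$.
\end{thm}
\begin{IEEEproof}
Choose distinct observable events $a,b,c$ with $P(b)=P(c)\ne P(a)$. The DFA $\A_n$ has the states $Q=\{0,\dots,n-1\}$, taken modulo $n$, and the initial state $0$. The event $a$ maps every $i$ to $i+1$. The event $b$ exchanges $0$ and $1$ and fixes the other states. The only $c$-transition is $\delta(0,c)=0$.

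All sets are closed, and $a$ and $b$ are enabled in every nonempty set. If $0\in X$, then $X\cdot b=X\cdot c=X\cup\{1\}$. If $0\notin X$ and $1\in X$, then $b$ replaces $1$ by $0$. For $0\le i<n$, put $u_i=a^{n-i}ba^i$ and $v_i=a^{n-i}ca^i$. These strings have the following properties.
\begin{enumerate}
\item[(A)] We have $v_i\in L_X$ if and only if $i\in X$. In that case, $X\cdot v_i=X\cup\{i+1\}$.
\item[(B)] If $i\notin X$ and $i+1\in X$, then $u_i\in L_X$, and $X\cdot u_i$ is $X$ with $i+1$ replaced by $i$.
\end{enumerate}

Let $Z=\{i_1<\dots<i_t\}$ be nonempty. By (A), the string $a^{n-t}v_{n-t}\cdots v_{n-2}$ leads in $\E$ from $\{0\}$ to $\{n-t,\dots,n-1\}$. For $j=1,\dots,t$ in turn, use (B) to move the $j$th element from $n-t+j-1$ down to $i_j$. The positions it enters are vacant, because the smaller elements already occupy $i_1,\dots,i_{j-1}$. Hence $Z$ is reachable. By (A), distinct sets $X$ have distinct languages $L_X$. Thus $\E$ is minimal and has $2^n-1$ states.
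\end{IEEEproof}

For non-merging masks with $s>r\ge2$, the second bound of Theorem~\ref{dup} is attained by~\cite[Theorem~8]{Mas}. Theorem~\ref{nproj} below shows that it is attained even by NFAs.

\section{Nondeterministic State Complexity}
We first identify masks for which nondeterminism saves a state.

\begin{thm}[Upper bound]\label{nup}
If $P$ is merging and $s=r+1$, then $\nsc_P(n)\le2^n-2$.
\end{thm}
\begin{IEEEproof}
All events are observable, and exactly one pair $b,c$ is merged. If no state has a $b$-transition and a $c$-transition with different targets, then only singletons are reachable, and $n\le2^n-2$. We may thus assume that such a state $p$ exists.

Call an event \emph{neutral} if it differs from $b$ and $c$ and permutes $Q$. We claim that every non-neutral event $x$ enabled in $Q$ is also enabled in a proper subset $Y$ with $Y\cdot x=Q\cdot x$. If $x\notin\{b,c\}$, then $1\le|Q\cdot x|<n$, and we take one $x$-predecessor of each element of $Q\cdot x$. If $x\in\{b,c\}$, then $p$ enables $x$ and accounts for two elements of $Q\cdot x$. We take $p$ together with one $b$- or $c$-predecessor of each of the at most $n-2$ other elements. This proves the claim.

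It follows that
\begin{equation}\label{union}
 L_Q=\bigcup_{\emptyset\ne Z\subsetneq Q}L_Z.
\end{equation}
Indeed, the inclusion $\supseteq$ holds by monotonicity. Let $w\in L_Q$. If all events of $w$ are neutral, then $w\in L_Z$ for every nonempty $Z$. Otherwise, write $w=uxv$, where $x$ is the first non-neutral event, and take $Y$ from the claim. Let $Z$ be the preimage of $Y$ under the permutation induced by $u$. Then $ux\in L_Z$ and $Z\cdot ux=Q\cdot ux$, so $w\in L_Z$.

Delete the state $Q$ from $\E$; it is not the initial state. Replace each transition into $Q$ by transitions with the same source and label into all nonempty proper subsets. By~\eqref{union} and induction on the length of strings, the resulting NFA marks $L_X$ from each of its $2^n-2$ states $X$.
\end{IEEEproof}

No further saving is possible for merging masks with $r\ge2$.

\begin{thm}[Lower bound, merging masks]\label{nmerge}
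Let $P$ be merging with $r\ge2$. Then $\nsc_P(n)\ge2^n-2$. If $s\ge r+2$, then $\nsc_P(n)\ge2^n-1$.
\end{thm}
\begin{IEEEproof}
We use the DFA $\A_n$ of Theorem~\ref{dlow}, for which all nonempty sets are reachable. Let $\emptyset\ne X\subsetneq Q$, and choose $j\notin X$. List the elements of $X$ in the cyclic order $j-1,j-2,\dots,j-(n-1)$. Let $y_X$ be the concatenation of the strings $v_i$, $i\in X$, in this order.

Suppose that $y_X$ is read from a set $Y$. By (A), the factor $v_i$ checks that $i$ is present and adds only $i+1$. The added element is either $j$ or precedes $i$ in the order, so it is not checked later. Hence $y_X\in L_Y$ if and only if $X\subseteq Y$. Lemma~\ref{test} gives the first bound.

Now let $s\ge r+2$. The set $\Sigma\setminus\{c\}$ has more than $r$ events, so it contains an unobservable event or two observable events with the same image. We can therefore choose the event $a$ of $\A_n$ and a fourth event $d$ so that $P(d)$ is $\eps$, $P(a)$, or $P(b)$. In these three cases, let $\pi$ be the identity, the permutation induced by $a$, or the permutation induced by $b$, respectively. Add the single transition $\delta(1,d)=\pi(1)$ to $\A_n$.

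All sets remain closed, and the actions of $a,b,c$ on sets do not change. The event $d$ is enabled in $Y$ if and only if $1\in Y$, and then $Y\cdot d=\pi(Y)$. In the third case, this holds because the target $0$ of the $c$-transition equals $\pi(1)$. Consequently, $d\,y_{Q\setminus\{\pi(1)\}}$ is a test for $Q$, and Lemma~\ref{test} gives the second bound.
\end{IEEEproof}

For non-merging masks, we use the digraph of Wielandt~\cite{Wie}, which is the cycle $0\to1\to\dots\to n-1\to0$ with the extra edge $n-2\to0$. Identify a subset $X$ of $Q=\{0,\dots,n-1\}$ with its bit string $x_0\cdots x_{n-1}$. The set of successors of $X$ in this digraph is
\[
 \sigma(X)=(x_{n-1}\vee x_{n-2})\,x_0x_1\cdots x_{n-2}.
\]
The case $f=0$ of the next lemma is needed only in Section~\ref{secdec}.

\begin{lem}\label{shift}
The map $\sigma$ has the following properties.
\begin{enumerate}
\item[(i)] There is an $N$ with $\sigma^N(\{0\})=Q$.
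\item[(ii)] For $0\le j<n$, we have $n-1\in\sigma^j(X)$ if and only if $n-1-j\in X$.
\item[(iii)] Let $Z=z_0\cdots z_{n-1}$, $z_n=z_0$, and $f\in\{0,1\}$. If $f=1$, assume that $n\ge3$ and $z_{n-1}\le z_0$. Starting from $Q$, perform rounds $j=n-1+f,\dots,f$ in decreasing order. In round $j$, delete the element $f$ if $z_j=0$. Between consecutive rounds, apply $\sigma$. The resulting set is $Z$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
The digraph is strongly connected and has cycles of the coprime lengths $n$ and $n-1$, which gives (i). Item (ii) follows from the formula for $\sigma$.

For (iii), note that if a bit string ends with $1$, then $\sigma$ moves this bit to the front. If $f=0$, the string after round $j$ is therefore $z_j\cdots z_{n-1}1^j$, which is $Z$ for $j=0$. If $f=1$, the string after round $j\ge2$ is $1z_j\cdots z_n1^{j-2}$. The last application of $\sigma$ and the last round turn $1z_2\cdots z_n$ into $(z_0\vee z_{n-1})z_1\cdots z_{n-1}=Z$.
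\end{IEEEproof}

\begin{thm}[Lower bound, non-merging masks]\label{nproj}
If $P$ is not merging and $s>r\ge2$, then $\nsc_P(n)\ge\frac34 2^n-1$.
\end{thm}
\begin{IEEEproof}
Choose distinct observable events $a,b$ and an unobservable event $c$. Take the DFA on $Q$ with initial state $0$ and transitions $\delta(i,a)=i+1\bmod n$ for all $i$, $\delta(i,b)=i$ for $i\ne1$, and $\delta(n-1,c)=0$. The closed sets are the $\frac34 2^n$ sets with $x_{n-1}\le x_0$. For these, $X\cdot a=\sigma(X)$ and $X\cdot b=X\setminus\{1\}$.

If $n=2$, the two nonempty closed sets are reached by $\eps$ and $a$. Let $n\ge3$, and let $Z$ be nonempty and closed. Items (i) and (iii) of Lemma~\ref{shift}, with $f=1$, give a string $w\in\{a,b\}^*$ with $\{0\}\cdot w=Z$. Each event of $w$ is enabled when it is read, since otherwise the estimate would become empty and stay empty. Hence $Z$ is reachable.

The event $c$ is enabled in $Y$ if and only if $n-1\in Y$, and it leaves $Y$ unchanged. Put $\gamma_j=c$ for $j\in Z$, and $\gamma_j=\eps$ otherwise. By Lemma~\ref{shift}(ii), the string $\gamma_{n-1}a\gamma_{n-2}a\cdots a\gamma_0$ is a test for $Z$. Lemma~\ref{test} completes the proof.
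\end{IEEEproof}

\section{State Complexity for One Observable Symbol}
Let $r=1<s$. For an integer $D\ge1$, let $\ell(D)$ be the sum and $\omega(D)$ the number of the maximal prime powers dividing $D$, with $\ell(1)=\omega(1)=0$. Landau~\cite{Landau} proved that
\begin{equation}\label{landau}
 g(n)=\max_{\ell(D)\le n}D,\qquad \ln g(n)\sim\sqrt{n\ln n};
\end{equation}
see also~\cite{DNZ}. This function governs the determinization of unary NFAs, where the worst case consists of parallel cycles of coprime lengths~\cite{Chrobak}. A DFA over $s$ events has to spend additional states on branching into the cycles. We account for them by defining
\[
 g_s(n)=\max\Big\{D\ \Big|\ \ell(D)+\frac{\omega(D)-1}{s-1}\le n\Big\}.
\]
The \emph{weight} of a string or a path is the number of its observable events. By~\eqref{est}, the estimate after a string of weight $t$ is the set $E_t$ of states reached from $q_0$ by paths of weight $t$.

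\begin{fact}[Schwarz~\cite{Schwarz}]\label{schwarz}
For every Boolean $n\times n$ matrix $H$, there is a $T\ge1$ such that $H^{t+T}=H^t$ for all $t\ge(n-1)^2+1$.
\end{fact}

\begin{thm}[Upper bound]\label{uup}
If $r=1<s$, then $\dsc_P(n)\le g_s(n)+(n-1)^2+1$.
\end{thm}
\begin{IEEEproof}
Call a strongly connected component of $\A$ \emph{active} if it contains a cycle of positive weight. Its \emph{period} is the greatest common divisor of the weights of its closed walks. The period is at most the size of the component, because some simple cycle has positive weight. Moreover, through each state of the component there are closed walks whose weights are all the sufficiently large multiples of the period.

Let $C_1,\dots,C_k$ be the components that occur as the first active component on some path from $q_0$. Let $d_1,\dots,d_k$ be their periods, and put $D=\lcm(d_1,\dots,d_k)$, with $D=1$ if $k=0$. We first show that $D\le g_s(n)$.

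Let $R$ be the set of states reached from $q_0$ by paths that avoid all active components. If $R=\emptyset$, then $k=1$. Otherwise, consider the at most $s|R|$ transitions that start in $R$. At least $|R|-1$ of them end in $R$, and at least $k$ end outside $R$. In both cases, $k-1\le(s-1)|R|$.

Coprime integers $x,y\ge2$ satisfy $xy\ge x+y+1$. By induction, $\ell(d)+\omega(d)-1\le d$ for $d\ge2$. Hence $\ell(d)+(\omega(d)-1)/(s-1)\le d$ for all $d\ge1$. Since $\ell(D)\le\sum_i\ell(d_i)$ and $\omega(D)\le\sum_i\omega(d_i)$, we obtain
\begin{align*}
 \ell(D)+\frac{\omega(D)-1}{s-1}
 &\le\sum_i d_i+\frac{k-1}{s-1}\\
 &\le\sum_i|C_i|+|R|\le n.
\end{align*}

It remains to show that $E_{t+D}=E_t$ for all $t\ge(n-1)^2+1$. Apply Fact~\ref{schwarz} to the matrix that records the paths of weight one. In this range of $t$, it shows that the sequence $(E_t)$ has some period $T$. A path of weight $t\ge n$ meets an active component, and hence some $C_i$. Inserting a closed walk there shows that $E_t\subseteq E_{t+jD}$ for all large $j$. Taking $j\equiv1\pmod T$ gives $E_t\subseteq E_{t+D}$. Therefore $E_t\subseteq E_{t+D}\subseteq\dots\subseteq E_{t+TD}=E_t$, and there are at most $(n-1)^2+1+D$ distinct estimates.
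\end{IEEEproof}

The witness for the lower bound uses cycles with one exceptional state each, an idea taken from~\cite[Theorem~12]{Mas}.

\begin{thm}[Lower bound]\label{ulow}
If $r=1<s$, then $\nsc_P(n)\ge g_s(n)$.
\end{thm}
\begin{IEEEproof}
Write $D=g_s(n)\ge2$ as the product $d_1\cdots d_k$ of its maximal prime powers, and put $t=\lceil(k-1)/(s-1)\rceil$. There is a rooted tree with $k$ leaves and $t$ inner nodes, each with at most $s$ children. Label the edges leaving each inner node by distinct events, and make the root initial. Let $h_i\le t$ be the weight of the path to the $i$th leaf.

Choose an observable event $a$ and an event $c\ne a$. For each $i$, take an $a$-cycle on the residues modulo $d_i$, and identify its state $h_i\bmod d_i$ with the $i$th leaf. At every nonzero state of every cycle, add a $c$-transition. It is a self-loop if $c$ is unobservable, and it is parallel to the $a$-transition otherwise. This DFA has $\ell(D)+t\le n$ states.

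For $h\ge t$, the set $E_h$ consists of the state $h\bmod d_i$ of each cycle. So $a$ is enabled in $E_h$, and $c$ is enabled in $E_h$ if and only if $D\nmid h$. Choose $u\in K$ whose weight is at least $t$ and is divisible by $D$. Let $z=c$ if $c$ is observable, and $z=ca$ otherwise. For $0\le i<D$, put
\[
 x_i=ua^i,\qquad y_i=a^{D-i+1}z^{D-1}.
\]
In $x_iy_j$, the occurrences of $c$ after $u$ follow prefixes of weights $i-j+1,\dots,i-j+D-1$ modulo $D$. These residues avoid $0$ if and only if $i=j$. Thus $x_iy_j\in L_{X_0}$ if and only if $i=j$, and Fact~\ref{fool} applies.
\end{IEEEproof}

To compare $g_s$ with $g$, we need to know that $g$ has no large local fluctuations. Del\'eglise, Nicolas and Zimmermann~\cite[Section~6.1]{DNZ} remark, without giving the proof, that the following estimate can be shown. We supply a proof that uses the superchampion numbers and the benefit function described there.

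\begin{lem}\label{concave}
There is an increasing concave function $\Phi$ on $[0,\infty)$ such that $\ln g(n)=\Phi(n)+o(1)$.
\end{lem}
\begin{IEEEproof}
For a prime $p$ and an integer $\nu\ge1$, put
\[
 \tau(p,\nu)=\frac{\ell(p^\nu)-\ell(p^{\nu-1})}{\ln p}.
\]
This is nondecreasing and unbounded in $\nu$, and it is at least $p/\ln p\ge\sqrt p$. List all pairs $(p,\nu)$ by nondecreasing $\tau$, with $(p,\nu)$ before $(p,\nu+1)$. Let $N_i$ be the product of the primes of the first $i$ pairs, with $N_0=1$. Let $\Phi$ be the piecewise linear function through the points $(\ell(N_i),\ln N_i)$. Its slopes are the successive values of $1/\tau$, so it is increasing and concave.

Choose $i$ with $\ell(N_i)\le n<\ell(N_{i+1})$. Put $N=N_i$, let $\rho$ be the value of $\tau$ at pair number $i+1$, and put $\Lambda=\ln\rho$. Then $\Lambda\to\infty$ as $n\to\infty$. The prime of that pair is at most $\rho^2$, so
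\begin{equation}\label{gap}
 0\le n-\ell(N)<2\rho\Lambda.
\end{equation}
Define $B(D)=(\ell(D)-\ell(N))/\rho-\ln(D/N)$. Then
\begin{equation}\label{ben}
 \Phi(n)-\ln D=B(D)+(n-\ell(D))/\rho.
\end{equation}
Raising the exponent of $p$ in $D$ from $\nu-1$ to $\nu$ changes $B(D)$ by $(\tau(p,\nu)/\rho-1)\ln p$. This change is nonpositive for the first $i$ pairs and nonnegative for all others. Hence $B(D)\ge B(N)=0$ for all $D$, and~\eqref{ben} gives $\ln g(n)\le\Phi(n)$.

For the converse, we move from $N$ in small steps that hardly change $B$. Let $n$ be large, and put
\[
 j=\lfloor\Lambda^{2/3}\rfloor,\qquad \eta=\Lambda^{-3},\qquad T=\lceil\Lambda^{3/2}\rceil.
\]
For $\nu\in\{j,j+1\}$, the function $(x^\nu-x^{\nu-1})/\ln x$ is increasing for $x\ge2$, and it equals $\rho$ at a point $\xi_\nu\in(2,\rho)$. Taking logarithms gives $\nu\ln\xi_\nu=\Lambda+O(\ln\Lambda)$. Therefore
\[
 \ln\xi_\nu\sim\Lambda^{1/3},\qquad \ln(\xi_j/\xi_{j+1})\sim\Lambda^{-1/3}.
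\]
By the prime number theorem with error term~\cite{MV}, the number of primes up to $x$ is $\mathrm{li}(x)+O(x/\ln^{11}x)$. Since $\eta\sim(\ln\xi_\nu)^{-9}$, each of the intervals $(\xi_j,(1+\eta)\xi_j)$ and $((1-\eta)\xi_{j+1},\xi_{j+1})$ contains $\exp((1+o(1))\Lambda^{1/3})>T$ primes. Choose distinct primes $p_1,\dots,p_T$ in the first interval and $q_1,\dots,q_T$ in the second.

Both $\tau(p_h,j)$ and $\tau(q_h,j+1)$ equal $\rho(1+O(j\eta))$. Using $\tau(p,\nu+1)=p\,\tau(p,\nu)$ for $\nu\ge2$, we get
\begin{gather*}
 \tau(p_h,j-1)<\rho<\tau(p_h,j),\\
 \tau(q_h,j+1)<\rho<\tau(q_h,j+2).
\end{gather*}
So $p_h$ has exponent $j-1$ in $N$, and $q_h$ has exponent $j+1$. Define the integers $D_0=N$ and $D_h=D_{h-1}p_h/q_h$ for $1\le h\le T$. Uniformly in $h$, each step changes $B$ by $O(j\eta\Lambda^{1/3})=O(\Lambda^{-2})$ and increases $\ln D$ by $(1+o(1))\Lambda^{-1/3}$. Hence it increases $\ell(D)/\rho$ by $(1+o(1))\Lambda^{-1/3}$.

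It follows that $\ell(D_T)-\ell(N)\sim\rho\Lambda^{7/6}$. By~\eqref{gap}, there is an $h<T$ with $\ell(D_h)\le n<\ell(D_{h+1})$. Then $g(n)\ge D_h$, and~\eqref{ben} gives
\[
 \Phi(n)-\ln D_h=O(T\Lambda^{-2})+O(\Lambda^{-1/3})=o(1),
\]
as required.
\end{IEEEproof}

\begin{thm}\label{asym}
For every fixed $s\ge2$, we have $g_s(n)\sim e^{-1/(s-1)}g(n)$ as $n\to\infty$.
\end{thm}
\begin{IEEEproof}
Put $\kappa=2\sqrt{n/\ln n}$. We first show that, for a constant $\theta>0$ and integers $h=h(n)\sim\theta\kappa$,
\begin{equation}\label{local}
 g(n-h)\sim e^{-\theta}g(n).
\end{equation}
By~\eqref{landau}, Lemma~\ref{concave} and monotonicity, $\Phi(x)\sim\sqrt{x\ln x}$. Fix $0<\alpha<\frac12$. For large $n$, concavity places the mean slope of $\Phi$ on $[n-h,n]$ between its mean slopes on $[n,(1+\alpha)n]$ and on $[(1-2\alpha)n,(1-\alpha)n]$. Divided by $\sqrt{(\ln n)/n}$, the latter two tend to
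\[
 \frac{\sqrt{1+\alpha}-1}{\alpha}\quad\text{and}\quad\frac{\sqrt{1-\alpha}-\sqrt{1-2\alpha}}{\alpha}.
\]
Both numbers tend to $\frac12$ as $\alpha\to0$. Hence $\Phi(n)-\Phi(n-h)\sim h/\kappa\to\theta$, and Lemma~\ref{concave} gives~\eqref{local}.

Let $k_n$ be the largest $k$ such that the first $k$ primes have sum at most $n$. This sum is asymptotic to $\frac12k^2\ln k$, so $k_n\sim\kappa$. Every $D$ with $\ell(D)\le n$ has $\omega(D)\le k_n$. By~\eqref{local},
\begin{equation}\label{below}
 g_s(n)\ge g\big(n-\lceil k_n/(s-1)\rceil\big)\sim e^{-1/(s-1)}g(n).
\end{equation}

Now let $D=g_s(n)$ and $k=\omega(D)\le k_n$. The inequality of arithmetic and geometric means gives $\ln D\le k\ln(n/k)$, and the right side increases with $k$ for $k\le n/e$. Suppose that $k\le\theta\kappa$ for a fixed $\theta<1$ and infinitely many $n$. For these $n$, we would have $\ln D\le(\theta+o(1))\sqrt{n\ln n}$, contrary to~\eqref{landau} and~\eqref{below}. Thus $k\sim\kappa$, and~\eqref{local} yields
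\[
 D\le g\big(n-\lceil(k-1)/(s-1)\rceil\big)\sim e^{-1/(s-1)}g(n),
\]
which matches~\eqref{below}.
\end{IEEEproof}

We can now put the cases together.

\begin{cor}\label{main}
For every mask $P$ and $n\ge2$, the values $\dsc_P(n)$ and $\nsc_P(n)$ are as in Table~\ref{tab}. The entry for $r=1<s$ refers to fixed $P$ and $n\to\infty$.
\end{cor}
\begin{IEEEproof}
The first two rows follow from Theorems~\ref{dup}--\ref{nmerge}, the third from Theorems~\ref{dup} and~\ref{nproj}, and the fourth from Theorems~\ref{uup}, \ref{ulow} and~\ref{asym}. If $r=s$, then $\infO(K,\Sigma^*,P)=\overline K$, so $n$ states suffice. They are necessary for $K=\{a^{n-1}\}$, by Fact~\ref{fool} applied to the pairs $(a^i,a^{n-1-i})$. If $r=0$, the estimate never changes, and one state suffices.
\end{IEEEproof}

\section{State Complexity in Decentralized Control}\label{secdec}
We return to the general setting of Lemma~\ref{char}. For $k=1$, the next theorem concerns the infimal prefix-closed, controllable and observable superlanguage wrt $L(G)$.

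\begin{thm}
Let $n\ge3$ and $m,k\ge1$. Consider all instances with a DFA $G$ of at most $m$ states, a nonempty $K\subseteq L(G)$ with $\dsc(K)\le n$, and $k$ supervisors with arbitrary masks and sets of controllable events. Let $M$ be the infimal prefix-closed, controllable and co-observable superlanguage of $K$. The maxima of $\dsc(M)$ and $\nsc(M)$ are both $m2^{kn}$. If the masks are required to be projections, they are both $m(\frac34 2^n)^k$. The maxima are attained with $2k+4$ events.
\end{thm}
\begin{IEEEproof}
By Lemma~\ref{char}, $M$ is marked by a DFA that stores the state of $G$ and the $k$ estimates, which may now be empty. Each estimate takes at most $2^n$ values. For a projection, it takes at most $\frac34 2^n$ values, by the proof of Theorem~\ref{dup}. This gives the upper bounds.

For the lower bounds, let $\Sigma=\{a,c,d,d'\}\cup\{b_i,t_i\mid 1\le i\le k\}$ and $\Sigma_i=\{t_i\}$. The mask $P_i$ keeps $a$ and $b_i$, and it erases all other events except possibly $c$. The DFA for $K$ has the states $0,\dots,n-1$ and the initial state $0$. We treat $c$ and choose a state $f$ as follows.
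\begin{itemize}
\item For general masks, $P_i(c)=a$, $\delta(n-2,c)=0$, and $f=0$.
\item For projections, $P_i(c)=\eps$, $\delta(n-1,c)=0$, and $f=1$.
\end{itemize}
In both cases, $a$ maps $q$ to $q+1\bmod n$, each $b_i$ is a self-loop at every state except $f$, and each $t_i$ is a self-loop at $n-1$.

The plant has the states $0,\dots,m-1$ and the initial state $0$. In the plant, $d$ adds one modulo $m$, the event $d'$ is a self-loop at $0$ only, and all other events are self-loops at every state. Since $d$ and $d'$ do not occur in $K$, we have $K\subseteq L(G)$.

The closed sets are the same for all supervisors. They are all $2^n$ sets in the first case, and the $\frac34 2^n$ sets with $x_{n-1}\le x_0$ in the second. Every estimate starts at $\{0\}$, and $a$ applies $\sigma$ to all estimates. The event $b_i$ deletes $f$ from the $i$th estimate and leaves the others unchanged. The events $t_i$, $d$ and $d'$ change no estimate.

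Let $\mathbf Z=(Z_1,\dots,Z_k)$ be a tuple of closed sets, and let $0\le h<m$. Let $\beta_j$ be the concatenation of the events $b_i$ with $(j\bmod n)\notin Z_i$, and $\gamma_j$ that of the events $t_i$ with $j\in Z_i$. With $N$ from Lemma~\ref{shift}(i), put
\begin{align*}
 x_{\mathbf Z,h}&=a^N\beta_{n-1+f}\,a\,\beta_{n-2+f}\,a\cdots a\,\beta_f\,d^h,\\
 y_{\mathbf Z,h}&=\gamma_{n-1}\,a\,\gamma_{n-2}\,a\cdots a\,\gamma_0\,d^{m-h}d'.
\end{align*}
The string $x_{\mathbf Z,h}$ lies in $L(G)$ and has only uncontrollable events, so it lies in $M$. It leads to the plant state $h$ and, by Lemma~\ref{shift}(iii), to the estimates $Z_1,\dots,Z_k$. By Lemmas~\ref{char} and~\ref{shift}(ii), we have $x_{\mathbf Y,h'}\,y_{\mathbf Z,h}\in M$ if and only if $h=h'$ and $Z_i\subseteq Y_i$ for all $i$. Fact~\ref{fool} gives the matching lower bounds on $\nsc(M)$.
\end{IEEEproof}

\section{Conclusion}
For a fixed mask, the worst-case size of $\infO(K,\Sigma^*,P)$ is constant, linear, of the order of Landau's function, or of the order of $2^n$. The last case occurs exactly when $s>r\ge2$. For each such mask, an algorithm that outputs an automaton for this language needs $\Omega(2^n)$ time in the worst case, even if the automaton may be nondeterministic.

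Two questions remain open. For $r=1<s$, our bounds differ by $(n-1)^2+1$, so the exact values are unknown. With a plant and uncontrollable events, we found the worst case over all masks and sets of controllable events, but not the worst case for each fixed choice of them.

\end{document}
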